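# Minimum Energy for Wireless Compressive Sensing Over Fading Channels with Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy a sensor network must spend for a given $k$-sparse signal to be recovered by $l_1$ norm minimization from sparse random projections sent over fading channels. The network has $N$ nodes and uses $M$ slots, where $N/M$ and $M/k$ grow as powers of $N$. We derive a sharp recovery threshold for nonidentical Rayleigh channels, and more generally for symmetric coefficients with exponential tails. With identical channels and $k=N^{o(1)}$, the threshold is $\max\{\frac23\log(N/M),\log(N/M^2)\}$ transmissions per node. When enough slots are available, we find the probabilities of transmission that minimize the total energy. They are not monotone in the channel quality: both weak and strong nodes should transmit more often than intermediate ones. With a limited number of slots, the minimum energy over designs based on channel classes has order $\Gamma^{1/m}$, where $\Gamma$ is the ratio of the extreme channel amplitudes and $m$ is the integer part of the limit of $\log(N/k)/\log(N/M)$.

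## I. Introduction

Consider a wireless sensor network in which $N$ nodes report a sparse signal to a fusion center over a multiple access channel (MAC). With coherent analog transmission, each of $M$ slots delivers one random projection of the signal [1]. Sparse projections save energy because a node stays silent in most slots [2]. Under fading, every transmitted coefficient is also multiplied by a random gain. Uniform recovery in this setting is studied in [3].

Wimalajeewa and Varshney [4] study *nonuniform* recovery, that is, recovery of a given signal. They observe that Gaussian coefficients become Laplacian under Rayleigh fading. To minimize their bound on $M$, they let each node transmit with probability inversely proportional to its channel power. For identical channels and a common probability $\gamma$, their scaling $M=\mathcal O(k\gamma^{-1/2}\log N)$ leads to a network energy proportional to $\sqrt\gamma$. This cannot persist for very small $\gamma$, since nodes then never transmit. In this paper, we ask how small the energy can be, and which nodes should spend it.

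Existing results on sparse matrices do not settle this question. Dense sub-exponential matrices need only $\mathcal O(k\log(eN/k))$ rows [5], and the Lasso keeps its Gaussian threshold when the density decays slowly [6]. Information theoretic limits of noisy support recovery with sparse matrices are given in [7], [8]. Closest to our regime are the expander based results of [9], [10]. In [10], order $\log N$ ones per column are shown to be necessary and sufficient for uniform recovery with sparse iid binary matrices. Those bounds hold up to constants, and the obstruction there is a zero column. We obtain matching constants, and the obstruction is different: a strong gain in one slot must be cancelled in other slots, and these cancellations can multiply.

Our main results are as follows. Theorem 1 gives the sharp threshold as an explicit variational formula. Theorem 2 gives the minimum energy over all probabilities of transmission, together with an optimal design. Theorem 3 describes how the effect of unequal channels depends on the number of slots. We also show that fading changes the order of the energy. For fixed $k$ and $M\ge N^{1/3}$, the threshold is $\sqrt{\pi\log(N/M)}$ transmissions per node without fading and $\frac23\log(N/M)$ with identical Rayleigh fading.

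The proofs use several known ideas. Certifying a linear program by weights on a sparse graph originates in LP decoding [11], [12], which is linked to $l_1$ recovery in [13]. Tree-shaped obstructions for sparse matrices appear in [14]. The $\epsilon$-net theorem [15] is applied to random polytopes in [16].

Section II formulates the problem. Section III treats Rayleigh fading and Section IV general exponential tails. Section V evaluates the formulas in an example, and Section VI concludes the paper.

### A. Notation

The $j$-th column of $\mathbf B$ is $\mathbf b_j$, and $\mathbf b_{\mathcal P}$ is the restriction of a vector $\mathbf b$ to a set $\mathcal P$. A column *meets* a row if its entry there is nonzero. We write $y_+=\max\{y,0\}$. Logarithms are natural, and "whp" means with probability tending to one as $N\to\infty$.

## II. Problem Formulation

### A. Observation model

As in [4], the fusion center knows $\mathbf B\in\mathbb R^{M\times N}$ and receives $\mathbf y=\mathbf B\mathbf x$, where
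$$B_{ij}=\xi_{ij}h_{ij}a_{ij}.$$
All factors are independent, with $\xi_{ij}\sim\mathrm{Bernoulli}(\gamma_j)$, $a_{ij}\sim\mathcal N(0,\sigma_a^2)$ and $h_{ij}$ Rayleigh. The nodes form finitely many classes. Class $c$ contains $(\pi_c+o(1))N$ nodes, where $\pi_c>0$, and has $\mathbb E\{h_{ij}^2\}=2\nu_c^2$. The decoder is
$$\min_{\mathbf z}\|\mathbf z\|_1\quad\text{such that}\quad\mathbf B\mathbf z=\mathbf y.\tag{1}$$
Let $P_N$ be the minimum, over signals $\mathbf x$ with at most $k$ nonzero entries, of the probability that $\mathbf x$ is the unique solution of (1). Throughout,
$$L=\log\frac NM,\qquad\frac{\log M}{L}\to\mu,\qquad\frac{\log k}{L}\to\theta,\qquad0\le\theta<\mu<\infty.$$
The average network energy is $\sigma_a^2M\sum_j\gamma_j=\sigma_a^2NL\,\mathcal E_N$, which defines the normalized energy $\mathcal E_N$. A *design* $\mathbf D=(D_c)$, with fixed $D_c>0$, sets $\gamma_j=D_cL/M$ in class $c$. Such a node transmits $D_cL$ times on average, and $\mathcal E_N\to\sum_c\pi_cD_c$.

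### B. Statistics of the columns of $\mathbf B$

A nonzero entry $u_c$ in class $c$ is Laplacian with scale $\sigma_c=\sigma_a\nu_c$ [4, Proposition 1], so $\Pr(|u_c|>y)=e^{-y/\sigma_c}$. Define
$$\psi_c(s)=1-\mathbb E\{e^{-s|u_c|/\sigma_c}\},\qquad I_c(r)=\sup_{s\ge0}\{D_c\psi_c(s)-sr/\sigma_c\}.\tag{2}$$
For Rayleigh fading,
$$\psi_c(s)=\frac s{1+s},\qquad I_c(r)=\Big(\sqrt{D_c}-\sqrt{r/\sigma_c}\Big)_+^2.$$
For a fixed integer $K$, let $A(\mathbf b)$ be the $l_1$ norm of $\mathbf b$ after its $K$ largest entries in magnitude are removed.

**Proposition 1.** *Let $\mathbf b$ be a column of class $c$. Fix $\zeta>0$, and let $\mathcal R,\mathcal P$ be sets of at most $Me^{-\zeta L}$ rows.*

*(a) Both $\Pr(\|\mathbf b\|_1\le rL)$ and $\Pr(A(\mathbf b)\le rL)$ equal $e^{-(I_c(r)+o(1))L}$.*

*(b) If $\mathcal R\subseteq\mathcal P$, then*
$$\Pr\big(\mathbf b_{\mathcal R}\ne0,\ \|\mathbf b_{\mathcal P}\|_1\ge rL+sA(\mathbf b)\big)\le\frac{|\mathcal R|}Me^{-(r/\sigma_c+D_c\psi_c(s)-o(1))L}.$$

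*(c) With probability at least $\frac{|\mathcal R|}Me^{-(r/\sigma_c+D_c\psi_c(s)+o(1))L}$, there is $i\in\mathcal R$ such that $\mathbf b$ vanishes on $(\mathcal R\cup\mathcal P)\setminus\{i\}$ and*
$$|\mathbf b(i)|>rL+s\sum_{i'\ne i}|\mathbf b(i')|.$$

*The error terms are uniform in the sets, in $s\in[0,1]$, and in $r$ in compact subsets of $(0,\infty)$.*

*Proof.* See Appendix A.

## III. Minimum Energy for Nonuniform Recovery with Rayleigh Fading

### A. Recovery threshold with independent fading channels

For a design $\mathbf D$, let
$$f(r)=\theta-\min_cI_c(r),\qquad g(r,r')=\max_c\Big\{1-\frac r{\sigma_c}-D_c\psi_c\Big(\frac r{r'}\Big)\Big\},\tag{3}$$
and put $r_*=\inf\{r>0:f(r)\ge0\}$. For Rayleigh fading,
$$r_*=\min_c\sigma_c\big(\sqrt{D_c}-\sqrt\theta\big)_+^2,\qquad g(r,r')=\max_c\Big\{1-\frac r{\sigma_c}-\frac{D_cr}{r+r'}\Big\}.$$
Define
$$\Phi(\mathbf D)=\sup\Big\{f(r_0)+\sum_{t=1}^ng(r_{t-1},r_t):\ n\ge0,\ r_*<r_0\le\dots\le r_n<\infty\Big\}.\tag{4}$$

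**Theorem 1.** *(i) If $\Phi(\mathbf D)>\mu$, then $P_N\to0$ under $\mathbf D$.*

*(ii) If $\Phi(\mathbf D)\le\mu$, then $P_N\to1$ under $\tau\mathbf D$ for every fixed $\tau>1$. Moreover, there are constants $\delta,C>0$ such that, for any given $\mathcal S$ with $|\mathcal S|\le k$, whp*
$$(1+2\delta)\|\mathbf z_{\mathcal S}\|_1\le(1+\delta)\|\mathbf z_{\mathcal S^c}\|_1+\frac CL\|\mathbf B\mathbf z\|_1\quad\text{for all }\mathbf z.\tag{5}$$

*Proof.* See Appendices B and C.

To interpret (4), recall that a signal with support $\mathcal S$ solves (1) only if there is a dual vector $\mathbf w$ with
$$|\mathbf b_j^T\mathbf w|=1\ \text{ for }j\in\mathcal S,\qquad|\mathbf b_l^T\mathbf w|\le1\ \text{ for all }l.\tag{6}$$
About $e^{f(r)L}$ support columns have norm at most $rL$, and each forces an entry of $\mathbf w$ of size at least $1/(rL)$. A node with a large gain in such a slot violates (6) unless it is cancelled in its other slots. Each entry of size $1/(rL)$ therefore forces about $e^{g(r,r')L}$ entries of size $1/(r'L)$. Recovery fails when these demands outnumber the $M\approx e^{\mu L}$ slots.

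Two properties of (4) are used repeatedly.

- Only chains with positive steps matter. If $g(r_{t-1},r_t)\le0$, deleting $r_t$ does not lower the sum, because $g$ decreases in its first argument.
- $\Phi=\infty$ if $r_*=0$ or $g(r_*,r_*)>0$. In the first case, use long geometric chains with a large ratio and very small terms. In the second, use long constant chains just above $r_*$.

Inequality (5) also covers noise. If the noise has $l_2$ norm at most $\epsilon$ and the constraint in (1) is relaxed to $\|\mathbf B\mathbf z-\mathbf y\|_2\le\epsilon$, the error $\mathbf z=\hat{\mathbf x}-\mathbf x$ satisfies $\|\mathbf z_{\mathcal S^c}\|_1\le\|\mathbf z_{\mathcal S}\|_1+2\|\mathbf x_{\mathcal S^c}\|_1$. Hence $\|\hat{\mathbf x}-\mathbf x\|_1=\mathcal O(\|\mathbf x_{\mathcal S^c}\|_1+\epsilon\sqrt M/L)$.

### B. Probabilities of transmission that minimize the energy

For $r\ge0$, let
$$D_c(r)=\max\Big\{\big(\sqrt\theta+\sqrt{r/\sigma_c}\big)^2,\ 2(1-r/\sigma_c)\Big\},\qquad\mathcal E^*=\min_{r\ge0}\sum_c\pi_cD_c(r).$$
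Let $G(y)=(1-y)_+$ for $y\ge\frac13$, and $G(y)=\frac23+\frac12\log\frac1{3y}$ for $0<y<\frac13$.

**Theorem 2.** *(i) For arbitrary probabilities $\gamma_j$, not necessarily constant on classes, $P_N\to1$ implies $\liminf\mathcal E_N\ge\mathcal E^*$.*

*(ii) Let $r>0$ and $\mu-\theta\ge G(r/\sigma_{\max})$. Every design with $D_c>D_c(r)$ for all $c$ has $P_N\to1$.*

*Proof.* See Appendix D.

Thus $\mathcal E^*$ is the infimum of the normalized energy over all probabilities and all $\mu$. It is already the infimum at a given $\mu$ whenever a minimizing $r$ satisfies the condition in (ii).

For $\theta=0$, the objective is convex and piecewise linear, with right derivative
$$\sum_{\sigma_c\le3r/2}\frac{\pi_c}{\sigma_c}-2\sum_{\sigma_c>3r/2}\frac{\pi_c}{\sigma_c}.$$
Let $\nu_\circ$ be the smallest channel parameter for which $\sum_{\nu_c\le\nu_\circ}\pi_c/\nu_c\ge\frac23\sum_c\pi_c/\nu_c$. The minimum is attained at $r=\frac23\sigma_a\nu_\circ$, which gives
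$$\gamma_c^{\mathrm{opt}}=\frac{\log(N/M)}M\times\begin{cases}\dfrac{2\nu_\circ}{3\nu_c},&\nu_c\le\nu_\circ,\\[2mm]2-\dfrac{4\nu_\circ}{3\nu_c},&\nu_c\ge\nu_\circ.\end{cases}\tag{7}$$
Weak nodes invert their channel *amplitude*, so that their columns have enough $l_1$ norm. Beyond $\nu_\circ$, the probability *increases* with the channel strength. Strong nodes that transmit too rarely produce columns dominated by one large entry, and (1) prefers combinations of those columns to the true signal.

### C. Minimum energy when the number of slots is limited

Let $\Gamma=\nu_{\max}/\nu_{\min}$. Since $\mathcal E^*\le\max\{\theta,2\}$, the minimum energy is bounded in $\Gamma$ if $\mu$ may grow. For fixed $\mu$ this is no longer true.

**Theorem 3.** *Let $m=\lfloor\mu-\theta\rfloor+1$ and $\epsilon_0=(m+\theta-\mu)/(3m)$.*

*(i) If $D_c>(\sqrt\theta+\Gamma^{1/(2m)})^2+1$ for all $c$, then $P_N\to1$.*

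*(ii) If $D_c<\epsilon_0\Gamma^{1/m}$ in both a weakest and a strongest class, then $P_N\to0$.*

*Hence the minimum normalized energy over designs is $\Theta(\Gamma^{1/m})$, with constants depending only on $\theta$, $\mu$ and $(\pi_c)$.*

*Proof.* (i) Suppose that the inequalities hold, possibly with equality. Then $r_*\ge\sigma_{\min}\Gamma^{1/m}$. A positive step from $r$ to $r'$ requires $r<\sigma_{\max}$ and $r'>(\min_cD_c-1)r\ge\Gamma^{1/m}r$. There can be at most $m-1$ such steps, so $\Phi\le\theta+m-1\le\mu$. Apply this and Theorem 1 to $\mathbf D/\tau$, with $\tau>1$ close to one.

(ii) Take $r_t=\epsilon_0\sigma_{\min}\Gamma^{(t+1)/m}$ for $0\le t\le m$. The weakest class gives $r_0>r_*$ and $f(r_0)=\theta$. The strongest class gives $g(r_{t-1},r_t)\ge1-2\epsilon_0$. Thus $\Phi\ge\theta+m(1-2\epsilon_0)>\mu$. ∎

For comparison, $r_*\le\sigma_cD_c$ gives $g(r_*,r_*)\ge1-\frac32D_c$, so every class needs $D_c\ge\frac23$. Under the rule $\gamma_c\propto\nu_c^{-2}$, which was derived in [4] for a different objective, the weakest class then needs $D_c\ge\frac23\Gamma^2$ for every $\mu$.

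### D. Minimum energy when the channels are identical

**Corollary 1.** *Suppose that there is one class and $\theta\le\frac13$. Let*
$$D^*=\max\Big\{\tfrac19\big(2\sqrt\theta+\sqrt{6-2\theta}\big)^2,\ \big(\sqrt\theta+\sqrt{(1-\mu)_+}\big)^2\Big\}.$$
*Then $P_N\to1$ for $D>D^*$ and $P_N\to0$ for $D<D^*$. In particular, for $k=N^{o(1)}$ the threshold is*
$$M\gamma\sim\max\Big\{\frac23\log\frac NM,\ \log\frac N{M^2}\Big\}.\tag{8}$$

*Proof.* Scale so that $\sigma_c=1$. The increasing function $D\mapsto r_*+D/2$ equals one at the first term $D_0$ of the maximum. Thus $\Phi=\infty$ for $D<D_0$.

Let $D\ge D_0$. Since $D_0\le\frac43$, we have $r_*\ge\frac13\ge\theta$, and hence $r_*\ge D/4$. By (13) in Appendix D, the steps of a chain starting at $r_0$ sum to at most $(1-r_0)_+$. Chains with at most one step approach this value. The function $f(r)+1-r$ is nonincreasing for $r\ge D/4$, and $f(r_*)=0$. Therefore $\Phi=\max\{\theta,1-r_*\}$, and Theorem 1 applies. ∎

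The two terms in (8) cross at $M=N^{1/4}$. Without fading, the order is smaller.

**Proposition 2.** *Let $h_{ij}\equiv1$, let $k$ be fixed, and let $\mu\ge\frac12$. If $M\gamma_j=D\sqrt L$ for all $j$, then $P_N\to1$ for $D>\sqrt\pi$ and $P_N\to0$ for $D<\sqrt\pi$.*

*Proof.* See Appendix E.

## IV. Recovery Threshold with General Exponential Tails

Suppose now that the nonzero entries of class $c$ have a fixed symmetric law with no atom at zero, and that
$$\log\Pr(|u_c|>y)\sim-y/\sigma_c\qquad(y\to\infty).\tag{9}$$
With Gaussian $a_{ij}$, this holds with $\sigma_c=\sigma_a\nu_c$ whenever $\log\Pr(h_{ij}>y)\sim-y^2/(2\nu_c^2)$. Rician and Nakagami fading are therefore included.

**Theorem 4.** *Under (9), Proposition 1 and Theorem 1 hold with the general definitions (2)–(4).*

*Proof.* Appendices A–C are written in this generality. ∎

## V. Numerical Results

We evaluate the asymptotic formulas for ten equally large classes with $\nu_c=1,\dots,10$, taking $\sigma_a=1$, $\theta=0$ and $M=\lfloor N^{2/3}\rfloor$. No simulation is involved. Here $\mu=2$ and $\nu_\circ=4$.

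**Table I.** Threshold values of $D_c$ and of the normalized energy.

| Rule | $\nu_c=1$ | $\nu_c=2$ | $\nu_c=4$ | $\nu_c=6$ | $\nu_c=10$ | Energy |
|---|---|---|---|---|---|---|
| Optimal rule (7) | 2.67 | 1.33 | 0.67 | 1.11 | 1.47 | 1.30 |
| Equal probabilities | 1.67 | 1.67 | 1.67 | 1.67 | 1.67 | 1.67 |
| $\gamma_c\propto\nu_c^{-1}$ | 6.67 | 3.33 | 1.67 | 1.11 | 0.67 | 1.95 |
| $\gamma_c\propto\nu_c^{-2}$ | 66.67 | 16.67 | 4.17 | 1.85 | 0.67 | 10.33 |

Each rule is scaled so that $g(r_*,r_*)=0$. Any smaller multiple fails by Theorem 1. Any larger multiple succeeds by Theorem 2, since $G(r_*/10)<2$ in each row. Inverting the channel power costs about eight times the minimum energy.

## VI. Conclusion

We found the sharp threshold for nonuniform $l_1$ recovery with sparse projections over fading channels, and used it to minimize the network energy. The optimal probabilities first decrease and then increase with the channel strength.

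The results are asymptotic and concern signals that are sparse in the canonical basis. Fixed class weights in (1) only rescale the $\sigma_c$, so Theorem 1 covers them. We have not treated weights that depend on the realized matrix, or the regime $M=kN^{o(1)}$.

## Appendix A
### Proof of Proposition 1

We omit the class index. The function $\psi$ is increasing, concave and Lipschitz. The function $I$ is convex and continuous on $(0,\infty)$. It decreases strictly until it reaches zero at $D\,\mathbb E|u|$.

For a set of rows $\mathcal Q$, summing over the possible positions of the removed nonzero entries gives
$$\mathbb E\{e^{-sA(\mathbf b_{\mathcal Q})/\sigma}\}\le\sum_{\mathcal J\subseteq\mathcal Q,\,|\mathcal J|\le K}\gamma^{|\mathcal J|}(1-\gamma\psi(s))^{|\mathcal Q|-|\mathcal J|}\le(1+DL)^K(1-\gamma\psi(s))^{|\mathcal Q|-K}.\tag{10}$$

(a) Markov's inequality and (10) give the upper bound for $A(\mathbf b)$, and hence for $\|\mathbf b\|_1\ge A(\mathbf b)$.

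For the lower bound, let $0<r'<\min\{r,D\,\mathbb E|u|\}$ and choose $s$ with $D\sigma\psi'(s)=r'$. Tilt the law of $\mathbf b$ by $e^{-s\|\mathbf b\|_1/\sigma}$. The normalizing constant is $(1-\gamma\psi(s))^M$. Under the tilted law, $\|\mathbf b\|_1/L$ has mean $r'+o(1)$ and variance $\mathcal O(1/L)$. Undoing the tilt gives $\Pr(\|\mathbf b\|_1\le rL)\ge e^{-(I(r')+o(1))L}$. Now let $r'$ increase to its upper limit. Uniformity in $r$ follows from monotonicity and the continuity of $I$.

(b) Let $\lambda=(1-\epsilon)/\sigma$, so that $Q=\mathbb E\{e^{\lambda|u|}\}<\infty$. Since $A(\mathbf b)\ge A(\mathbf b_{\mathcal P^c})$, Markov's inequality bounds the probability by
$$e^{-\lambda rL}\,|\mathcal R|\gamma Q(1+\gamma Q)^{|\mathcal P|}\,\mathbb E\{e^{-\lambda sA(\mathbf b_{\mathcal P^c})}\}.$$
Use $\gamma|\mathcal P|\to0$ and (10), and let $\epsilon\downarrow0$.

(c) The events for different $i\in\mathcal R$ are disjoint. By (9), $\Pr(|u|>y)\ge c_\epsilon e^{-(1+\epsilon)y/\sigma}$ for all $y\ge0$, with some $c_\epsilon>0$. Each event therefore has probability at least
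$$\gamma(1-\gamma)^{|\mathcal R\cup\mathcal P|}\,c_\epsilon e^{-(1+\epsilon)rL/\sigma}\big(1-\gamma\psi((1+\epsilon)s)\big)^M.$$
Sum over $i$ and let $\epsilon\downarrow0$. ∎

## Appendix B
### Proof of Theorem 1(i)

Choose a chain in (4) whose steps $g_t=g(r_{t-1},r_t)$ are positive and whose value exceeds $\mu$. Put $\beta_t=f(r_0)+g_1+\dots+g_t$. Since $\beta_0\le\theta<\mu$, we may truncate the chain so that $n\ge1$ and $\beta_{n-1}\le\mu<\beta_n$. Fix
$$0<\epsilon<\min\Big\{\mu,\ \min_tg_t,\ \frac{\beta_n-\mu}{n+1}\Big\},\qquad m_t=\big\lceil e^{(\beta_t-(t+1)\epsilon)L}\big\rceil.$$
For $t<n$ and large $N$, we have $m_t\le Me^{-\epsilon L/2}$.

For $\mathbf w\in\mathbb R^M$, let $\mathcal H_t=\{i:|\mathbf w(i)|\ge1/(r_tL)\}$. We choose a support for which, whp, every solution of (6) has $|\mathcal H_t|\ge m_t$ for all $t<n$. We then show that no such solution exists.

**Step 1: the support.** If $\theta>0$, then $f(r_0)>0$. Take $\mathcal S$ to be $k$ nodes of a class attaining $f(r_0)$. By Proposition 1(a), the number of $j\in\mathcal S$ with $\|\mathbf b_j\|_1\le r_0L$ is binomial with mean $e^{(\beta_0+o(1))L}$. By (6), each such column meets $\mathcal H_0$. Whp no row meets $K'$ columns of $\mathcal S$, where $K'$ is a constant large enough that $M(k\max_j\gamma_j)^{K'}\to0$. Hence whp $|\mathcal H_0|\ge m_0$.

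If $\theta=0$, then $m_0=1$, and $r_0>D_c\mathbb E|u_c|$ for some class $c$. Take $\mathcal S$ in that class. By Chebyshev's inequality, a given support column has norm at most $r_0L$ whp, so $\mathcal H_0\ne\emptyset$.

**Step 2: growth.** Let $1\le t<n$, and fix sets of rows with $|\mathcal R|=m_{t-1}$ and $|\mathcal P|=m_t$. Apply Proposition 1(c), with $r=r_{t-1}$ and $s=r_{t-1}/r_t$, to a class attaining $g_t$. The probability that no column has the stated property is at most
$$\exp\big(-m_{t-1}e^{(g_t-o(1))L}\big).$$
The number of pairs $(\mathcal R,\mathcal P)$ is at most
$$M^{m_{t-1}+m_t}\le\exp\big(m_{t-1}e^{(g_t-\epsilon+o(1))L}\big).$$
So whp every pair has such a column $\mathbf b$.

Suppose that $|\mathcal H_{t-1}|\ge m_{t-1}$ but $|\mathcal H_t|<m_t$. Choose $\mathcal R\subseteq\mathcal H_{t-1}$ and $\mathcal P\supseteq\mathcal H_t$. The corresponding column satisfies
$$|\mathbf b^T\mathbf w|\ge\frac{|\mathbf b(i)|}{r_{t-1}L}-\frac{\sum_{i'\ne i}|\mathbf b(i')|}{r_tL}>1,$$
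contrary to (6). By induction, $|\mathcal H_{n-1}|\ge m_{n-1}$.

**Step 3: too many constraints.** Fix any $\mathbf w$ with $|\mathcal H_{n-1}|\ge m_{n-1}$, and let $\mathbf b$ be a fresh column of a class $c$ attaining $g_n$. Proposition 1(c) with $s=0$ bounds from below the probability that $|\mathbf b(i)\mathbf w(i)|>1$ for some $i$. Given the magnitudes of the entries, that term is positive and the sum of the others is nonnegative with probability at least $\frac14$. Since $1-r_{n-1}/\sigma_c\ge g_n$, uniformly in $\mathbf w$,
$$\Pr(\mathbf b^T\mathbf w>1)\ge e^{(\beta_n-n\epsilon-\mu-1-o(1))L}>p,\qquad p=e^{-(1-\epsilon)L}.$$

We use the $\epsilon$-net theorem [15] for half-spaces in $\mathbb R^M$, which have VC dimension $M+1$. It states that, for any distribution, an iid sample of size at least
$$\max\Big\{\frac4p\log_2\frac2\alpha,\ \frac{8(M+1)}p\log_2\frac{13}p\Big\}$$
meets every open half-space of probability greater than $p$, with probability at least $1-\alpha$. As $Np=Me^{\epsilon L}$, the columns of class $c$ form such a sample with $\alpha=1/N$. Thus whp every such $\mathbf w$ violates (6), and no signal with support $\mathcal S$ solves (1). ∎

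## Appendix C
### Proof of Theorem 1(ii)

We assign some rows to columns, in generations, and give those rows weights. A weighted sum of row inequalities then yields (5).

**Step 1: strict inequalities.** Since $\Phi(\mathbf D)$ is finite, $r_*>0$ and $g(r_*,r_*)\le0$. Replacing $\mathbf D$ by $\tau\mathbf D$ replaces $I_c(r)$ by $\tau I_c(r/\tau)$, so it multiplies $r_*$ by at least $\tau$. Dividing a chain for $\tau\mathbf D$ by $\tau$ gives a chain for $\mathbf D$. Its initial term is no smaller, and each step is larger by at least $(\tau-1)r_*/\sigma_{\max}$. Thus
$$\Phi(\tau\mathbf D)\le\max\{\theta,\ \mu-(\tau-1)r_*/\sigma_{\max}\}<\mu.$$
We rename $\tau\mathbf D$ as $\mathbf D$. From now on, $r_*>0$, $g(r_*,r_*)<0$ and $\Phi<\mu$.

**Step 2: constants.** Put $\kappa=(1+2\delta)^2$ and $\underline r=r_*/\kappa$. By continuity, there are $q\in(0,1)$ and $\eta>0$ such that, for all small $\delta>0$,
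$$\underline r/\sigma_c+D_c\psi_c(q)\ge1+2\eta\quad\text{for all }c.\tag{11}$$
A positive step from $r\ge\underline r$ to $r'$ has $r<\sigma_{\max}$ and $r<qr'$. The number of positive steps in a nondecreasing chain is therefore at most a constant $n_0$, independent of small $\delta$.

For $r\in[\underline r,\infty]$, let $F(r)$ be the supremum of $f(\kappa r_0)+\sum_tg(r_{t-1},r_t)$ over nondecreasing chains of finite numbers in $[\underline r,r]$. Then $F$ is nondecreasing, $F(\infty)\ge\theta$, and
$$F(r)+g(r,r')\le F(r')\qquad(\underline r\le r\le r'\le\infty,\ r<\infty),\tag{12}$$
where $g(r,\infty)=1-r/\sigma_{\max}$.

Multiplying a chain by $\kappa$ lowers each positive step by at most $\kappa-1$. By continuity, $r_0=r_*$ may be allowed in (4). Hence $F(\infty)\le\Phi+n_0(\kappa-1)$. Fix $\delta,\zeta>0$ such that $F(\infty)\le\mu-3\zeta$.

By Chernoff's bound and $\log N=\mathcal O(L)$, there is $C_0$ such that whp every column has at most $C_0L$ nonzero entries and $l_1$ norm at most $C_0L$. Fix integers $n$ and $K_1$ with
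$$q^{n+1}C_0\le\delta\underline r,\qquad K_1\min\{\zeta,\eta\}>3(1+\mu).$$
Set $K=K_1+K_1^2$, $A_j=A(\mathbf b_j)$ and $\chi=\zeta/(n+2)$.

**Step 3: the construction.** Let $\mathcal T_0=\mathcal S$, and give $j\in\mathcal S$ the weight $p_j=(1+2\delta)/A_j$. Suppose that $\mathcal T_0,\dots,\mathcal T_t$ and their weights are defined, and write $\mathcal T_{\le t}$ for their union.

For $j\in\mathcal T_t$, let $\mathcal R_j$ be the set of rows met by $j$ and by no other column of $\mathcal T_{\le t}$. Give these rows the weight $W_i=p_j$. The sets $\mathcal R_j$, $j\in\mathcal T_{\le t}$, are disjoint. Let $\mathcal P_t$ be their union, and put
$$\ell_t(l)=\sum_{i\in\mathcal P_t}W_i|B_{il}|,\qquad\mathcal T_{t+1}=\{l\notin\mathcal T_{\le t}:\ell_t(l)>1\},$$
with $\mathcal P_{-1}=\emptyset$ and $\ell_{-1}=0$. Call $l\in\mathcal T_{t+1}$ *exceptional* if
$$\|(\mathbf b_l)_{\mathcal P_t}\|_1\ge\underline rL+qA_l.$$
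An exceptional column receives $p_l=0$. Any other $l\in\mathcal T_{t+1}$ receives $p_l=(\ell_t(l)-1)/A_l$. A weight with zero denominator is defined as zero.

Since $f(r)<0$ for $r<r_*$, Proposition 1(a) shows that whp $A_j\ge r_*L/(1+2\delta)$ for all $j\in\mathcal S$. On this event, we claim that all weights in $\mathcal T_t$ are at most $q^t/(\underline rL)$.

This holds for $t=0$. Let $l\in\mathcal T_{t+1}$, and let $p>0$ be the largest weight of a row of $\mathcal P_t\setminus\mathcal P_{t-1}$ that it meets. Since $\ell_{t-1}(l)\le1$ and all weights so far are at most $1/(\underline rL)$,
$$\|(\mathbf b_l)_{\mathcal P_t}\|_1\ge\underline rL\,\ell_{t-1}(l)+\frac{\ell_t(l)-\ell_{t-1}(l)}p\ge\underline rL+\frac{\ell_t(l)-1}p.$$
If $l$ is not exceptional, this gives $A_l>0$ and $p_l<qp$. The claim follows.

**Step 4: sizes of the generations.** Let
$$\mathcal G=\{\underline r+i/L:0\le i\le\lceil\sigma_{\max}L\rceil\}\cup\{\infty\},$$
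and let $n_t(r)$ count the $j\in\mathcal T_{\le t}$ with $p_j\ge1/(rL)$. In particular, $n_t(\infty)=|\mathcal T_{\le t}|$.

The *state* at time $t$ consists of $\mathcal T_0,\dots,\mathcal T_t$ and their columns. Call it *regular* if:

- $A_j\ge r_*L/(1+2\delta)$ for all $j\in\mathcal S$;
- each of its columns has at most $C_0L$ nonzero entries;
- $n_t(r)\le e^{(F(r)+(t+1)\chi)L}$ for all $r\in\mathcal G$.

For $t\le n+1$ and large $N$, the columns of a regular state meet at most $Me^{-\zeta L}$ rows.

Independence comes from the following *deletion argument*. Fix $\mathcal J\subseteq\mathcal S^c$. On the event $\mathcal J\cap\mathcal T_{\le t}=\emptyset$, the state at time $t$ equals the state obtained by running the construction without the columns in $\mathcal J$. That second state is independent of these columns. Hence, for any events $\mathcal A_l(\omega)$ determined by the state $\omega$,
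$$\Pr\big(\omega\text{ regular},\ \mathcal J\cap\mathcal T_{\le t}=\emptyset,\ \mathbf b_l\in\mathcal A_l(\omega)\ \forall l\in\mathcal J\big)\le\prod_{l\in\mathcal J}\ \sup_{\omega'\text{ regular}}\Pr(\mathbf b_l\in\mathcal A_l(\omega')).$$

We show that whp all states up to time $n+1$ are regular. Proposition 1(a) gives $\mathbb E\{n_0(r)\}\le e^{(f(\kappa r)+o(1))L}$ for finite $r\in\mathcal G$, and $n_0(\infty)\le k$. Markov's inequality and $|\mathcal G|=\mathcal O(L)$ settle $t=0$.

Suppose that the state at time $t$ is regular. Fix $r'\in\mathcal G$, and consider $l\in\mathcal T_{t+1}$ with $p_l\ge1/(r'L)$. Let $1/(aL)$ be the largest weight of a row of $\mathcal P_t$ that it meets, and let $r$ be the least point of $\mathcal G$ with $r\ge a$. Then $r\le r'$, because $p_l\le1/(aL)$ by Step 3. Also
$$\|(\mathbf b_l)_{\mathcal P_t}\|_1\ge aL\,\ell_t(l)\ge aL+\frac a{r'}A_l.$$
The column meets one of the at most $C_0Ln_t(r)$ rows of $\mathcal P_t$ with weight at least $1/(rL)$.

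If $r<\infty$, then $a\ge r-1/L$. The deletion argument and Proposition 1(b) bound the expected number of these columns, on the event of regularity, by
$$e^{(F(r)+(t+1)\chi+g(r,r')+o(1))L}.$$
If $r=\infty$, then $r'=\infty$ and $a\ge\sigma_{\max}$, and the same bound holds with $g$ replaced by zero. Summing over $r$ and using (12) gives
$$\mathbb E\{n_{t+1}(r')\mathbf 1_{\text{regular at time }t}\}\le e^{(F(r')+(t+1)\chi+o(1))L}.$$
Markov's inequality and a union bound over $r'$ complete the induction.

**Step 5: few rows are lost.** Whp the following two statements hold.

(O1) For $t\le n+1$, each $j\in\mathcal T_t$ shares fewer than $K_1$ rows with the other columns of $\mathcal T_{\le t}$.

Indeed, if $t\ge1$ and $j\in\mathcal T_t$, then $\mathcal T_{\le t}\setminus\{j\}$ is the set produced by time $t$ when $j$ is deleted. The rows met by the latter set are independent of $\mathbf b_j$. For $t=0$, the same is true of $\mathcal S\setminus\{j\}$. A column meets $K_1$ rows of a given set of size at most $Me^{-\zeta L}$ with probability at most $(\gamma_jMe^{-\zeta L})^{K_1}\le N^{-2}$. Take a union bound over $j$ and $t$.

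(O2) For $t\le n$ and $j\in\mathcal T_t$, fewer than $K_1$ exceptional columns of $\mathcal T_{t+1}$ meet $\mathcal R_j$.

Indeed, fix a regular state. By Proposition 1(b) and (11), a fresh column meets $\mathcal R_j$ and satisfies the exceptional inequality with probability at most $e^{-\eta L}/N$. Apply the deletion argument to sets of $K_1$ columns. A union bound over these sets, $j$ and $t$ gives a failure probability of $\mathcal O(Ne^{-\eta K_1L})\to0$.

**Step 6: summing the row inequalities.** We use only the rows of $\mathcal P_n$. For each $t\le n$, reset to zero the weight of every row of $\mathcal P_t\setminus\mathcal P_{t-1}$ met by an exceptional column of $\mathcal T_{t+1}$. Denote the resulting weights by $W_i'$. Put $\mathcal R_l=\emptyset$ for $l\notin\mathcal T_{\le n}$, and define
$$\Delta_l=\sum_{i\in\mathcal R_l}W_i'|B_{il}|-\sum_{i\in\mathcal P_n\setminus\mathcal R_l}W_i'|B_{il}|.$$
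By (O1) and (O2), each $j\in\mathcal T_{\le n}$ keeps the weight $p_j$ on all but at most $K_1+K_1^2=K$ of the rows it meets. Its first sum is therefore at least $p_jA_j$. Moreover, a column meets no row assigned to another column of the same or a later generation. It follows that:

- $\Delta_j\ge1+2\delta$ for $j\in\mathcal S$;
- $\Delta_l\ge p_lA_l-\ell_{t-1}(l)=-1$ for nonexceptional $l\in\mathcal T_t$, $1\le t\le n$;
- $\Delta_l\ge-\ell_{t-1}(l)\ge-1$ for exceptional $l\in\mathcal T_{t+1}$, $0\le t\le n$;
- $\Delta_l\ge-1-p_lA_l\ge-1-q^{n+1}C_0/\underline r\ge-1-\delta$ for nonexceptional $l\in\mathcal T_{n+1}$;
- $\Delta_l\ge-\ell_n(l)\ge-1$ for $l\notin\mathcal T_{\le n+1}$.

For $i\in\mathcal R_j$ and any $\mathbf z$,
$$|B_{ij}\mathbf z(j)|-\sum_{l\ne j}|B_{il}\mathbf z(l)|\le|(\mathbf B\mathbf z)(i)|.$$
Multiplying by $W_i'$ and summing gives $\sum_l\Delta_l|\mathbf z(l)|\le\|\mathbf B\mathbf z\|_1/(\underline rL)$. This proves (5).

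In particular, every nonzero $\mathbf z\in\ker\mathbf B$ has $\|\mathbf z_{\mathcal S}\|_1<\|\mathbf z_{\mathcal S^c}\|_1$. Hence $\|\mathbf x+\mathbf z\|_1>\|\mathbf x\|_1$ for every $\mathbf x$ supported in $\mathcal S$. All estimates are uniform in $\mathcal S$, so $P_N\to1$. ∎

## Appendix D
### Proof of Theorem 2

(i) Put $d_j=M\gamma_j/L$. Since $P_N\to1$, eventually $M\gamma_j\ge1$ for all $j$. Otherwise some column would vanish with probability at least $\frac14$.

Take a subsequence along which $\mathcal E_N$ has a finite limit. The empirical laws of the pairs (class of $j$, $d_j$) are then tight. Pass to a weak limit, and let $\mathcal Z$ be its support. Every neighborhood of a point of $\mathcal Z$ contains $\Omega(N)$ nodes.

Each $(c,d)\in\mathcal Z$ has $d\ge\theta$, since $k$ nodes with $d_j\le d'<\theta$ whp include a zero column. Let
$$r=\inf_{(c,d)\in\mathcal Z}\sigma_c(\sqrt d-\sqrt\theta)^2.$$
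We claim that $r/\sigma_c+d/2\ge1$ on $\mathcal Z$. If this fails at $(c,d)$, choose $r'>r$, $d'>d$ and $\epsilon>0$ with $r'/\sigma_c+d'/2<1-\epsilon$. Each of the $\Omega(N)$ nodes $l$ of class $c$ with $d_l\le d'$ satisfies
$$\Pr\Big(|B_{il}|>r'L+\sum_{i'\ne i}|B_{i'l}|\Big)=\gamma_le^{-r'L/\sigma_c}(1-\gamma_l/2)^{M-1}\ge\frac{e^{\epsilon L}}N.$$
So whp every row $i$ has such a column. Applying this to a row that maximizes $|\mathbf w(i)|$ shows that every solution of (6) has $\|\mathbf w\|_\infty<1/(r'L)$.

By the definition of $r$, there are $k$ nodes in one class $c'$ with $d_j\le d''$, where $d''>\theta$ and $\sigma_{c'}(\sqrt{d''}-\sqrt\theta)^2<r'$. Their column norms are stochastically dominated by those with $d_j=d''$. As in Step 1 of Appendix B, whp one of them has $\|\mathbf b_j\|_1\le r'L$. Then (6) is impossible for this support, which contradicts $P_N\to1$.

Thus $d\ge D_c(r)$ on $\mathcal Z$. Lower semicontinuity of the mean under weak convergence gives $\lim\mathcal E_N\ge\sum_c\pi_cD_c(r)\ge\mathcal E^*$.

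(ii) Let $\phi(y,y')=(1-y)_+\frac{y'-y}{y'+y}$ for $0<y\le y'$. We first show that $\phi(y,y')\le G(y)-G(y')$.

Let $y\ge\frac13$. The inequality is immediate if $y'\ge1$, and otherwise follows from $1-y\le y+y'$. For $y<\frac13$, put $s=(y'-y)/(y'+y)$. Then
$$-\frac{\partial\phi}{\partial y}=s+\frac{1-y}{2y}(1-s^2)\le\frac1{2y}+s-\frac12-s^2\le\frac1{2y}=-G'(y).$$
Integrating from $y$ to $\min\{y',\frac13\}$ proves the inequality in this case too.

Now suppose that $D_c\ge D_c(r)$ for all $c$. Then $r_*\ge r$. For $r\le a\le a'$, we have $D_c\ge2(1-a/\sigma_c)$, and so
$$g(a,a')\le\phi\Big(\frac a{\sigma_{\max}},\frac{a'}{\sigma_{\max}}\Big)\le G\Big(\frac a{\sigma_{\max}}\Big)-G\Big(\frac{a'}{\sigma_{\max}}\Big).\tag{13}$$
The sum in (4) telescopes, giving $\Phi\le\theta+G(r/\sigma_{\max})\le\mu$. For a design with $D_c>D_c(r)$, apply this and Theorem 1 to $\mathbf D/\tau$, with $\tau>1$ close to one. ∎

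## Appendix E
### Proof of Proposition 2

Scale so that $\sigma_a=1$, and put $\rho=D^2/\pi$. Whp the support columns meet disjoint sets of rows and have $l_1$ norms $(1+o(1))\sqrt{2\rho L}$. The union $\mathcal P$ of these sets has size $\mathcal O(\sqrt L)$.

Suppose that $1<\rho'<\rho$. The sum of the magnitudes of $m$ independent standard Gaussians exceeds $y$ with probability at most $2^me^{-y^2/(2m)}$. Given the support columns, the expected number of other columns with $\|\mathbf b_{\mathcal P}\|_1\ge\sqrt{2\rho'L}$ is therefore at most
$$N\sum_{m\ge1}(2\gamma|\mathcal P|)^me^{-\rho'L/m}.$$
For $m\le3$, the $m$-th term is $e^{(1-(m-1)\mu-\rho'/m+o(1))L}$, which tends to zero since $\mu\ge\frac12$. The remaining terms total $\mathcal O(N(L/M)^4)\to0$. Give each row of $\mathcal P$ the weight $1/\sqrt{2\rho'L}$, and assign it to the support column that meets it. In Step 6 of Appendix C, we then have $\Delta_j>1$ on $\mathcal S$ and $\Delta_l>-1$ elsewhere. Recovery follows.

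Suppose that $\rho<\rho'<1$. A column is supported on a given row alone, with magnitude above $\sqrt{2\rho'L}$, with probability $M^{-1}e^{-(\rho'+o(1))L}$. Whp every row has such a column. Then (6) forces $\|\mathbf w\|_\infty<1/\sqrt{2\rho'L}$, and so $|\mathbf b_j^T\mathbf w|<1$ on $\mathcal S$. Thus (6) has no solution. ∎
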